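# Limits of the coefficient of difficulty in current status regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regression with a current status censored response, the sharp minimax mean integrated squared error is known to be Pinsker's risk with a coefficient of difficulty $d$. We determine how far this formula holds uniformly over error distributions. Let the lifetime be bounded and the design density be known, continuous and positive. Let the regression on $k$ predictors range over a periodic Sobolev class of order $\alpha$, and let the error be $\beta$-Hölder in the predictor. Under the constraint $d\le\delta_n\to0$ there are three phases. The formula is exact when $\delta_n$ dominates both $n^{-\alpha/(\alpha+k)}$ and $n^{-\beta/(\beta+k)}$. The coefficient is exactly doubled when $n^{-\alpha/(\alpha+k)}\ll\delta_n\ll n^{-\beta/(\beta+k)}$. Below $n^{-\alpha/(\alpha+k)}$ the rate stops improving. With no smoothness of the error, a uniform design and a class centered at $1/2$, the constraint $d\le\delta\le1/4$ gives the exact coefficient $2\delta(1-2\delta)$. For unbounded lifetimes with bounded conditional mean and variance, every design, even a sequential one, loses a logarithm, and we find the sharp constant.

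**Keywords and phrases:** Current status censoring, Gini mean difference, Nuisance function, Phase transition, Sequential design, Sharp minimax.

## 1. Introduction

We wish to estimate the regression
$$m(x):=\mathbb E\{T|X=x\}=\int_0^\infty S(t|x)dt,\qquad x\in[0,1]^k,$$
where $S$ is the conditional survival function of a lifetime $T$. Under current status censoring (CSC) the data are $n$ copies of $(X,Z,\Delta')$. Here $Z$ is a monitoring time, conditionally independent of $T$ given $X$, and $\Delta':=I(T>Z)$. The risk is the mean integrated squared error (MISE).

Let $f$ be the density of $(X,Z)$. For $k=1$, Efromovich [4] identified the sharp minimax MISE over a Sobolev class of order $\alpha$ as $P(d/n)^\rho$. Here $P$ is Pinsker's constant, $\rho:=2\alpha/(2\alpha+k)$, and
$$d=d(S):=\iint\frac{S(t|x)(1-S(t|x))}{f(x,t)}\,dt\,dx \tag{1.1}$$
is the coefficient of difficulty. That paper concludes that CSC preserves the rate known for direct data, and that the smoothness required of nuisance functions does not depend on $\alpha$.

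We ask whether $P(d/n)^\rho$ can be guaranteed for all error distributions of a given difficulty. Let $T\in[0,1]$, and let $f$ be known, continuous and positive. Denote by $R_n(\delta)$ the minimax MISE over a periodic Sobolev class when the error is $\beta$-Hölder in $x$ and $d(S)\le\delta$. Set
$$a_n:=n^{-\alpha/(\alpha+k)},\qquad b_n:=n^{-\beta/(\beta+k)}.$$
Our main result is that, for all $k\ge1$, $\alpha,\beta>0$ and positive $\delta_n\to0$,
$$
\begin{aligned}
R_n(\delta_n)&\sim P\,(\delta_n/n)^\rho &&\text{if } \delta_n\gg\max(a_n,b_n),\\
R_n(\delta_n)&\sim P\,(2\delta_n/n)^\rho &&\text{if } a_n\ll\delta_n\ll b_n,\\
R_n(\delta_n)&\asymp a_n^2 &&\text{if } \delta_n=O(a_n).
\end{aligned}\tag{1.2}
$$
In the middle phase the required sample size is twice what (1.1) predicts, whatever the design, dimension or smoothness. This phase is empty if and only if $\beta\ge\alpha$. So for small noise the smoothness of the nuisance is tied to that of the regression. We also give exact constants for a fixed $\delta$ with unrestricted errors under a uniform design, and for the best design when $T$ is unbounded with bounded conditional mean and variance.

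Let us review the closest earlier work. Sharp constants originate with Pinsker [13]. See [6] for heteroscedastic regression and [5] for distribution estimation under CSC. Robins and Ritov [15] showed that an efficiency bound need not be uniformly attainable when a nuisance regression is too rough to learn. For scalar linear functionals, Mou, Wainwright and Bartlett [12] proved upper and lower bounds that add a nuisance error to the efficient variance. They point out that their lower bounds do not give sharp constants. The same mechanism drives (1.2). What is new here is the exact size of the loss and the location of the transition.

The rate $a_n^2$ is the classical one for noiseless boundary estimation [9]. For a scalar mean with finite variance, Lau and Scarlett [10] proved that one-bit observations cost a logarithmic factor in order. Our last result is a regression version for CSC with the exact constant. The proofs use the van Trees approach to Pinsker's bound [1, 7], exponential weighting [3] and Maurey's sampling argument [14]. Online learning of a control variate appears in [11].

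Section 2 presents the lower bounds and Section 3 the estimators that attain them. Section 4 concludes. Proofs are in the Appendix.

We end with notation. The functions $\varphi_j$, $j\in\mathbb Z^k$, form the real trigonometric basis on $[0,1]^k$. Thus $\varphi_0=1$, and each pair $\pm j$ carries $2^{1/2}\cos(2\pi j\cdot x)$ and $2^{1/2}\sin(2\pi j\cdot x)$, so that $\varphi_j^2+\varphi_{-j}^2=2$. With $\omega_k$ the volume of the unit ball,
$$P:=\Big[\frac{Q(2\alpha+k)}{k}\Big]^{1-\rho}\Big[\frac{\alpha\,\omega_k}{(2\pi)^k(\alpha+k)}\Big]^{\rho}.$$
For $k=1$ this is the constant of [4]. The class $\mathcal H(\beta,L)$ consists of functions on $[0,1]^k$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of the top order being $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. We write $u_n\ll v_n$ if $u_n/v_n\to0$. Generic positive constants $c,C$ do not depend on $n$ or $S$.

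## 2. Sharp lower bounds

The following assumptions describe the setting with a bounded lifetime.

**Assumption 2.1.** *The variables $T$ and $Z$ take values in $[0,1]$ and are conditionally independent given $X$. The density $f$ is known, continuous and positive on $[0,1]^{k+1}$.*

**Assumption 2.2.** *The regression is $m=m_0+g$. The anchor $m_0:[0,1]^k\to(0,1)$ is known and continuous, and*
$$g\in\mathcal S(\alpha,Q):=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j[1+(2\pi|j|)^{2\alpha}]\theta_j^2\le Q\Big\}.$$

**Assumption 2.3.** *We have $S(t|x)=\mathbb P(m(x)+\varepsilon(x)>t)$, where $\varepsilon$ is a random element of $\mathcal H(\beta,L)$ with $\mathbb E\varepsilon(x)=0$ and $0\le m+\varepsilon\le1$.*

Denote by $\mathcal F_0$ the class of all $S$ allowed by Assumptions 2.1 and 2.2. Denote by $\mathcal F$ the subclass that also satisfies Assumption 2.3. That assumption covers $T=m(X)+\sigma(X)\xi$ with a Hölder scale and a bounded centered $\xi$, and it also lets the shape of the error vary with $x$. Set
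$$R_n(\delta):=\inf_{\hat m}\ \sup_{S\in\mathcal F,\ d(S)\le\delta}\mathbb E_S\|\hat m-m\|_2^2,$$
and define $R_n^0(\delta)$ in the same way with $\mathcal F_0$. The estimators may use $f$, $\delta$ and all parameters of the class.

**Theorem 2.1 (Small difficulty).** *Let Assumptions 2.1–2.3 hold and $0<\delta_n\to0$.*

*(i) If $\delta_n\gg a_n$, then $R_n(\delta_n)\ge(1+o(1))P(\delta_n/n)^\rho$.*

*(ii) If $a_n\ll\delta_n\ll b_n$, then $R_n(\delta_n)\ge(1+o(1))P(2\delta_n/n)^\rho$.*

*(iii) For all large $n$ and every $\delta>0$, $R_n(\delta)\ge ca_n^2$.*

Let us explain the factor 2 for $f\equiv1$. In this case $d$ is half the average Gini mean difference of the error. Divide the predictor space into small cubes. On a random fraction $p$ of them let the error be $\pm s$ with equal probabilities, and elsewhere let it be nearly zero. Then $d\approx ps/2$.

Only observations with $|Z-m(X)|\le s$ are informative. If a cube rarely contains two of them, the data look like a sample from the averaged error distribution, whose difficulty is about $ps(1-p/2)$. The ratio of the two difficulties is $2-p$. Smoothness requires cubes of side at least $s^{1/\beta}$, and these stay hidden if $ns^{1+k/\beta}\ll1$, that is, if $s\ll b_n$. The variance, which measures difficulty for direct data, is unchanged by such averaging.

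Without smoothness of the error, the effect is present at a fixed level of difficulty.

**Theorem 2.2 (Fixed difficulty).** *Let Assumptions 2.1 and 2.2 hold with $f\equiv1$ and $m_0\equiv1/2$. For every $\delta\in(0,1/4]$,*
$$R_n^0(\delta)\ge(1+o(1))P\,[2\delta(1-2\delta)/n]^\rho .$$

**Remark 2.1.** Both proofs use only continuous lifetimes and perturbations with $\|g\|_\infty\le n^{-c}$. For $k=1$ they apply equally to the cosine ellipsoid of [4], because (A.4) bounds each Fisher information separately and the bumps used for (iii) vanish near the endpoints.

The class formally defined in (2.3)–(2.4) of [4] constrains $S$ only through its regression. Over that entire class, the upper bound (3.31) of [4], which is normalized by $d(S)$, therefore fails for every estimator. It needs a restriction on $S$, such as the closeness to a fixed anchor described informally in that paper. Our examples do not contradict that local reading.

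Now let the lifetime be unbounded. Denote by $\mathcal U$ the class of all $S$ for which $T\ge0$, Assumption 2.2 holds, $m\le1$, and $\mathrm{Var}(T|X=x)\le\sigma^2$ for all $x$, where $\sigma>0$. With direct data and uniform $X$, the usual projection estimator has MISE $O(n^{-\rho})$ on $\mathcal U$.

A *sequential design* selects $(X_i,Z_i)\in[0,1]^k\times[0,\infty)$ using earlier observations and external randomization. It then receives a Bernoulli status with mean $S(Z_i|X_i)$. Independent sampling from any density is a special case.

**Theorem 2.3 (Unbounded lifetime).** *With the infimum taken over all sequential designs of size $n$ and all estimators,*
$$\inf\sup_{S\in\mathcal U}\mathbb E_S\|\hat m-m\|_2^2\ge(1+o(1))P\Big[\frac{\rho\,\sigma^2\ln n}{4n}\Big]^\rho .\tag{2.1}$$

Hence no choice of design allows the tail condition in Section 3.4 of [4] to be replaced by a variance bound.

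## 3. Estimators that attain the lower bounds

### 3.1. Heuristic and an approximation lemma

For $v>0$ define Pinsker's cutoff $J=J(v)$ and weights $\lambda_j(v)$ by
$$vJ^k\frac{\alpha\omega_k}{\alpha+k}=Pv^\rho,\qquad \lambda_j(v):=(1-(|j|/J)^\alpha)_+ .$$
Direct calculation and Riemann sums give, as $v\to0$,
$$\frac{Q}{(2\pi J)^{2\alpha}}=(1-\rho)Pv^\rho,\qquad v\sum_j\lambda_j\sim Pv^\rho,\qquad v\sum_j\lambda_j^2\sim\rho Pv^\rho.\tag{3.1}$$
Suppose that $\hat\theta_j$ are unbiased for the coefficients of $g\in\mathcal S(\alpha,Q)$, and that $\mathrm{Var}\,\hat\theta_j+\mathrm{Var}\,\hat\theta_{-j}\le2v'$. The squared bias of the filtered series is at most $Q(2\pi J)^{-2\alpha}$. Therefore
$$\mathbb E\Big\|\sum_j\lambda_j(v)\hat\theta_j\varphi_j-g\Big\|_2^2\le(1+o(1))P\big[(1-\rho)v^\rho+\rho v'v^{\rho-1}\big],\tag{3.2}$$
where $o(1)$ depends only on $v$.

As in [4], we reduce the variance by subtracting from $\Delta'$ a function $G(X,Z)$ with values in $[0,1]$. The relevant second moment is
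$$V(G):=\mathbb E\frac{(\Delta'-G(X,Z))^2}{f^2(X,Z)}=d(S)+\iint\frac{(S-G)^2}{f}.$$
We need functions $G$ that make $V(G)$ small and are simple enough to learn. Write $1_u(x,z):=I(z<u(x))$.

**Lemma 3.1.** *Let $d=d(S)$.*

*(a) For $S\in\mathcal F$ and an integer $M\ge1$, there are $e_1,\dots,e_M\in\mathcal H(\beta,L)$ with $V(M^{-1}\sum_l1_{m+e_l})\le(1+1/M)d$.*

*(b) For each $\eta\in(0,1)$ there are $d_\eta,C_\eta>0$ with the following property. If $S\in\mathcal F$ and $d\le d_\eta$, then $V(1_{m+te})\le(2+\eta)d$ for some $e\in\mathcal H(\beta,L)$ and $0\le t\le\min(1,C_\eta d)$.*

*(c) If $f\equiv1$ and $S\in\mathcal F_0$, then $V(2d+(1-4d)1_m)\le2d(1-2d)$.*

### 3.2. Efficient estimation for a bounded lifetime

Fix $\eta\in(0,1/4)$. Set $M:=\lceil1/\eta\rceil$, $n_1:=\lceil\eta n\rceil$ and $n_2:=n-2n_1$. Let $\mathcal M$ be a smallest $a_n$-net of $m_0+\mathcal S(\alpha,Q)$ in $L_2$. Let $\mathcal H_u$ be a smallest $u$-net of $\mathcal H(\beta,L)$ in the supremum norm. With $\tilde m$ ranging over $\mathcal M$ and $t$ over $\{0,1/n,\dots,1\}$, introduce three finite dictionaries:
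$$\mathcal G_1:=\Big\{M^{-1}\sum_{l=1}^M1_{\tilde m+e_l}:\ e_l\in\mathcal H_{b_n}\Big\},$$
$$\mathcal G_2:=\{1_{\tilde m+te}:\ e\in\mathcal H_{1/\ln n}\},\qquad \mathcal G_3:=\{t/2+(1-t)1_{\tilde m}\}.$$
Let $\pi$ be the average of the uniform distributions on the three dictionaries. Put $W:=\max f^{-2}$ and
$$\Gamma_i(G):=(\Delta_i'-G(X_i,Z_i))^2/f^2(X_i,Z_i).$$
Let $G_i$ be the average of the dictionary elements with weights proportional to $\pi(G)\exp\{-\sum_{l<i}\Gamma_l(G)/(2W)\}$. The three parts of the sample give
$$\bar G:=\frac1{n_1}\sum_{i\le n_1}G_i,\qquad \hat V:=\frac1{n_1}\Big[W+\sum_{n_1<i\le2n_1}\Gamma_i(\bar G)\Big],$$
$$\hat\theta_j:=\int\Big[\int_0^1\bar G\,dz-m_0\Big]\varphi_j\,dx+\frac1{n_2}\sum_{i>2n_1}\frac{[\Delta_i'-\bar G(X_i,Z_i)]\varphi_j(X_i)}{f(X_i,Z_i)}.$$
The estimator is
$$\hat m:=m_0+\sum_j\lambda_j(\hat V/n_2)\hat\theta_j\varphi_j.\tag{3.3}$$
It uses the parameters of the class, but it needs no bound on $d(S)$ and no knowledge of the phase.

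**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $K_\eta$ such that, for all large $n$ and every $S\in\mathcal F$, with $d=d(S)$,*
$$\mathbb E_S\|\hat m-m\|_2^2\le(1+6\eta)P\Big[\frac{d+\min(d,K_\eta b_n)+K_\eta a_n}{n}\Big]^\rho.\tag{3.4}$$
*If $f\equiv1$, then for all large $n$ and every $S\in\mathcal F_0$,*
$$\mathbb E_S\|\hat m-m\|_2^2\le(1+6\eta)P\Big[\frac{2d(1-2d)+K_\eta a_n}{n}\Big]^\rho.\tag{3.5}$$

Note that $(a_n/n)^\rho=a_n^2$, that $2d(1-2d)$ increases on $[0,1/4]$, and that $\eta$ is arbitrary. Together with Section 2 this gives the main conclusion.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, all three relations in (1.2) hold. Under those of Theorem 2.2, $R_n^0(\delta)\sim P[2\delta(1-2\delta)/n]^\rho$.*

### 3.3. Optimal design for an unbounded lifetime

Set $r:=n^{\rho/2}$, $\Lambda:=\ln r$ and $\gamma:=\Lambda^{-1/2}$. For large $n$, let $X$ be uniform and let $Z$ be independent of $X$ with density
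$$f^Z(z):=\frac\gamma2I(0\le z\le2)+\frac{1-\gamma}{\Lambda(z-1)}I(2<z\le1+r).$$
Use the sample mean coefficients of [4]:
$$\tilde\theta_j:=\frac1n\sum_{i=1}^n\frac{\Delta'_i\varphi_j(X_i)}{f^Z(Z_i)}-\int m_0\varphi_j,\qquad \check m:=m_0+\sum_j\lambda_j\Big(\frac{\sigma^2\Lambda}{2n}\Big)\tilde\theta_j\varphi_j .$$

**Theorem 3.2.** *Under this design, the maximal MISE of $\check m$ over $\mathcal U$ attains the lower bound (2.1).*

Thus sequential sampling gives no first-order minimax gain on $\mathcal U$.

## 4. Conclusions and further research

1. On the class $\mathcal F$, as long as $d\gg a_n$, failure to learn the error distribution costs asymptotically at most a factor 2 in sample size, and this factor is attained. For example, with $k=1$, $\alpha=2$ and Lipschitz errors, it is attained throughout $n^{-2/3}\ll\delta_n\ll n^{-1/2}$.

2. Exact constants remain open for $\delta_n\asymp b_n$ when $\beta<\alpha$, and for $\delta_n=O(a_n)$. Theorems 2.1 and 3.1 give the rates there.

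3. Estimator (3.3) establishes attainability but is not computationally practical. Our upper bounds do not address an unknown design density, adaptation to $(\alpha,Q)$, or nonperiodic classes.

## Appendix: Proofs

We first construct a prior on the regression. We then construct error distributions with a hidden component and bound the Fisher information after that component is integrated out.

**The prior.** Fix $\eta\in(0,1/2)$ and a sequence $n^{-2}\le v_n\le n^{-1/2}$. Set $J:=J(v_n)$ and $\epsilon_n:=v_n^{\rho/2}$. Let $\zeta_j$ be independent with a common smooth, symmetric, compactly supported density that has variance 1 and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. Put
$$g:=\sum_{\eta J\le|j|<J}\theta_j\varphi_j,\qquad \theta_j:=t_j^{1/2}\zeta_j,\qquad t_j:=(1-\eta)v_n[(J/|j|)^\alpha-1].$$

**Lemma A.1.** *(a) We have $\sup_x\mathbb Eg^2(x)\le C\epsilon_n^2$. With probability $1-o(n^{-2})$, $g\in\mathcal S(\alpha,Q)$ and $\|\partial^\nu g\|_\infty\le\epsilon_nJ^{|\nu|}\ln n$ for all multi-indices $\nu$ up to any fixed order.*

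*(b) Let the data consist of a random element whose law is free of $\theta$, together with $n$ binary variables whose conditional joint probabilities are continuously differentiable in $\theta$. Let $\bar{\mathcal I}_j$ be the prior mean of the Fisher information for $\theta_j$. If $\bar{\mathcal I}_j+\bar{\mathcal I}_{-j}\le2/v_n$ for all $j$ in the sum, then for large $n$ the Bayes MISE for estimating $g$ is at least $(1-C_0\eta)Pv_n^\rho$. The constant $C_0$ depends only on $\alpha$ and $k$.*

**Proof.** (a) We have $t_j\le Cv_n$ and $v_nJ^k\asymp\epsilon_n^2$, which gives the first claim. By (3.1),
$$\sum_j(2\pi|j|)^{2\alpha}t_j\le(1-\eta)v_n(2\pi J)^{2\alpha}\sum_j\lambda_j(1-\lambda_j)\to(1-\eta)Q,$$
while $\sum_j t_j\to0$. The Sobolev sum for $g$ has $O(J^k)$ independent terms, each bounded by $CJ^{-k}$. By Hoeffding's inequality it exceeds $Q$ with probability at most $e^{-cJ^k}$.

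The same inequality shows that, at a fixed $x$, $|\partial^\nu g(x)|>\frac12\epsilon_nJ^{|\nu|}\ln n$ has probability at most $2e^{-c\ln^2n}$. The Lipschitz constant of $\partial^\nu g$ is bounded by a power of $n$. A union bound over a grid of polynomial size completes (a).

(b) The van Trees inequality [7] states that the Bayes mean squared error is at least the reciprocal of the mean Fisher information plus the information of the prior. Zeros of the likelihood cause no difficulty, since a nonnegative differentiable function has zero derivative wherever it vanishes. By Parseval's identity and convexity applied to each pair $\pm j$, the Bayes MISE is at least
$$\sum_j\frac1{\bar{\mathcal I}_j+(1+\eta)/t_j}\ge\sum_j\frac1{1/v_n+(1+\eta)/t_j}\ge\frac{1-\eta}{1+\eta}\,v_n\sum_{|j|\ge\eta J}\lambda_j .$$
Now use (3.1). ∎

Projecting an estimator of $g$ onto the $L_2$ ball of radius $Q^{1/2}$ does not increase its risk on the class, and it makes the loss bounded under the prior. So if the constructed $S$ belongs to the class and has regression $m_0+g$ with probability $1-o(n^{-2})$, the minimax risk is at least the Bayes risk minus $o(v_n^\rho)$. We use this below without further comment.

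**The error distributions.** Call a pair $(B_0,B_1)$ *admissible* if:

- both are $C^\infty$ survival functions on $\mathbb R$ of mean-zero laws supported on $[-1,1]$;
- both have negative derivative on $(-1,1)$;
- they coincide near $\pm1$.

Fix such a pair and $p\in(0,1)$. Set
$$B_\tau:=(1-\tau)B_0+\tau B_1,\qquad D(B):=\int B(1-B),\qquad \bar D:=(1-p)D(B_0)+pD(B_1).$$

Take a smooth $H\ge0$ with compact support in $(-1,1)$ and $\int H=1$. Choose $\vartheta_0\in(0,\eta]$ so that $B_\tau'+\vartheta H'<0$ on $(-1,1)$ whenever $\tau\in[0,1]$ and $|\vartheta|\le\vartheta_0$. Then $B_\tau+\vartheta H$ is a survival function with mean $\vartheta$.

Let $\chi$ be smooth and compactly supported with $|\chi|\le\vartheta_0$. We use two versions: the *shift* version $\chi\equiv0$, and the *tilt* version, in which $\chi(u)=u$ near zero. Define
$$\Phi(y,\tau,u):=(B_\tau+\chi(u)H)\big(y-u+\chi(u)\big).$$
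For every real $u$, this is a survival function in $y$ with mean $u$. It is affine in $\tau$.

By Taylor's formula, a nonnegative function $F$ on $\mathbb R$ satisfies $F'^2\le2\|F''\|_\infty F$. Applying this in $u$ to $\Phi$ and to $1-\Phi$ gives
$$(\partial_u\Phi)^2\le C\,\Phi(1-\Phi).\tag{A.1}$$
Hence, with $0/0:=0$, the function
$$\mathcal I(u):=\int\frac{(\partial_u\Phi)^2}{\Phi(1-\Phi)}(y,p,u)\,dy$$
is bounded. It is continuous at zero, and
$$\mathcal I(0)=\int\frac{B_p'^2}{B_p(1-B_p)}\ \ \text{(shift)},\qquad \mathcal I(0)=\int\frac{H^2}{B_p(1-B_p)}\ \ \text{(tilt)}.$$

Divide $[0,1]^k$ into cubes $\ell(i+[0,1]^k)$, where $1/\ell\ge n^c$ is an integer. Give the cubes independent Bernoulli$(p)$ labels $\xi_i$, independent of $g$. Let $\phi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)^k$, and equal to 1 on a set of volume at least $1-\eta$. On cube $i$ put
$$\tau(x):=p+(\xi_i-p)\phi(x/\ell-i).$$
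Then $\mathbb E\tau(x)=p$ for every $x$. For a positive scale function $s$ define
$$S(t|x):=\Phi\Big(\frac{t-m_0(x)}{s(x)},\ \tau(x),\ \frac{g(x)}{s(x)}\Big).\tag{A.2}$$
Its mean is $m_0(x)+g(x)$. Write $f_0(x):=f(x,m_0(x))$.

**Lemma A.2.** *Suppose that either $s$ is $\delta_n$ times a fixed positive polynomial and $\delta_n\to0$, or $f\equiv1$ and $m_0\equiv s\equiv1/2$. Suppose also that $\epsilon_n/\min s\to0$. Then, with probability $1-o(n^{-2})$, $S\in\mathcal F_0$ and*
$$d(S)\le(1+o(1))(\bar D+2\eta)\max(s/f_0).\tag{A.3}$$
*With the labels integrated out, uniformly in $j$,*
$$\bar{\mathcal I}_j\le n(\mathcal I(0)+o(1))\max(f_0/s)+Cn^2\ell^k.\tag{A.4}$$
*The last term can be omitted if $B_0=B_1$.*

**Proof.** Work on the event of Lemma A.1(a), intersected with the event that the proportion of labels equal to 1 is within $\eta$ of $p$. By Hoeffding's inequality the intersection has probability $1-o(n^{-2})$.

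In the first case, the law (A.2) is supported within $o(1)$ of $m_0(x)$. Its support therefore lies in $[0,1]$, and $f=(1+o(1))f_0$ there. In the second case, which we use only with the tilt version, $\chi(g/s)=g/s$ for large $n$, so the support is $[0,1]$. The lemma is to be read with this restriction. In both cases
$$d(S)=(1+o(1))\int\frac{s}{f_0}\,D\big(B_{\tau(x)}+\chi(g/s)H\big)dx .$$
Removing $\chi H$ changes $D$ by at most $\eta$. Since $0\le D(B_\tau)\le1/2$, the choice of $\phi$ and the bound on the proportion of labels give $\int D(B_{\tau(x)})dx\le\bar D+\eta$. This proves (A.3).

To prove (A.4), fix $\theta$ and condition on the design points. Statuses from different cubes are independent, so their informations add. For an observation write $y=(Z-m_0(X))/s(X)$ and $u=g(X)/s(X)$. Call it *active* if $|y-u+\chi(u)|<1$.

For an inactive observation, $\Phi$ has the same value, 0 or 1, under both labels, and $\partial_u\Phi=0$. Almost surely it affects neither the likelihood of its cube nor the derivative of that likelihood at $\theta$.

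If a cube has exactly one active observation, its status is Bernoulli with mean $\Phi(y,p,u)$, because $\Phi$ is affine in $\tau$. After averaging over the design, all such cubes together contribute at most
$$n\int\frac{\varphi_j^2(x)}{s(x)}\int\frac{(\partial_u\Phi)^2}{\Phi(1-\Phi)}\Big(y,p,\frac{g(x)}{s(x)}\Big)f\big(x,m_0(x)+s(x)y\big)\,dy\,dx,$$
where $f$ is extended by zero. The inner integral is bounded. Under the prior, $g(x)/s(x)\to0$ in mean square, uniformly in $x$. So the prior mean of the inner integral is at most $(\mathcal I(0)+o(1))f_0(x)$. This gives the first term of (A.4). If $B_0=B_1$, the statuses are independent, and the last display is the entire information.

Suppose a cube has $N\ge2$ active observations. Revealing its label can only increase the information. By (A.1), that information is then at most $CN/\bar s^2$, where $\bar s:=\max s\asymp\min s$. An observation lies in a given cube and is active with probability at most $C\bar s\ell^k$. Hence
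$$\mathbb E\{NI(N\ge2)\}\le\mathbb E\{N(N-1)\}\le C(n\bar s\ell^k)^2 .$$
Summing over the $\ell^{-k}$ cubes gives $Cn^2\ell^k$. ∎

**Proof of Theorem 2.1.** Parts (i) and (ii) begin in the same way. Choose a polynomial $\tilde f$ with $(1-\eta)f_0\le\tilde f\le f_0$, and set
$$s:=\frac{\delta_n\tilde f}{\bar D+3\eta},\qquad \ell:=\frac1{\lceil n^{1/(\beta+k)}\rceil},\qquad v_n:=\frac{(1-\eta)^2\delta_n}{n\,\mathcal I(0)(\bar D+3\eta)} .$$
Then $\epsilon_n/\delta_n\asymp(a_n/\delta_n)^{(\alpha+k)/(2\alpha+k)}\to0$, so Lemma A.2 applies. By (A.3), $d(S)\le\delta_n$ for large $n$.

In (i) we take $B_0=B_1$. In (ii) we have $n^2\ell^k\le n/b_n=o(n/\delta_n)$. In both cases (A.4) gives $\bar{\mathcal I}_j\le1/v_n$ for large $n$. Once Assumption 2.3 is verified, Lemma A.1 and $\eta\to0$ yield
$$\liminf_n\frac{R_n(\delta_n)}{P(\delta_n/n)^\rho}\ge[\mathcal I(0)\bar D]^{-\rho}.\tag{A.5}$$

Let $q(\cdot,\tau,\vartheta)$ be the inverse of $B_\tau+\vartheta H$ on $(0,1)$. When its first argument is near 0 or 1, $q$ does not depend on $(\tau,\vartheta)$. On the remaining compact range the implicit function theorem applies. So each derivative of $q$ in $(\tau,\vartheta)$ is uniformly bounded. With $U$ uniform on $(0,1)$ and $\vartheta(x):=\chi(g(x)/s(x))$, the law (A.2) is generated by the centered error
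$$\varepsilon(x)=s(x)\big[q(U,\tau(x),\vartheta(x))-\vartheta(x)\big].$$

*(i)* Use the shift version with $B_0=B_1=B$. Then $\varepsilon$ is $s$ times a bounded random variable. So $\varepsilon\in\mathcal H(\beta,C\delta_n)$, and Assumption 2.3 holds for large $n$.

It remains to make $\mathcal I(0)D(B)$ arbitrarily close to 1. Writing $B=\sin^2\psi$, we have $\mathcal I(0)=4\int\psi'^2$ and $D(B)=\frac14\int\sin^2(2\psi)$. For the logistic survival function $\sin^2\psi_*(y)=1/(1+e^y)$, both quantities equal 1.

Let $\kappa$ be smooth and even, positive on $(-1,1)$ and zero elsewhere, with $\kappa\le\kappa(0)=1$. Define $\psi_N$ by $\psi_N'(y)=c_N\psi_*'(y)\kappa(y/N)$, with $c_N$ chosen so that $\psi_N$ decreases from $\pi/2$ to 0. Then $c_N\to1$. Since $\psi_*'$ is even and decays exponentially, the resulting law is symmetric, and both quantities tend to 1 by dominated convergence. Their product is scale invariant, so we may rescale the support to $[-1,1]$. Now (A.5) proves (i).

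*(ii)* Use the tilt version. The condition $a_n\ll b_n$ forces $\beta<\alpha$. Also
$$J\asymp(n/\delta_n)^{1/(2\alpha+k)}\le Cn^{1/(\alpha+k)},$$
so $J\ln n\le1/\ell$ for large $n$. By Lemma A.1(a), derivatives of $g/s$ of order $r$, $1\le r\le\lceil\beta\rceil$, are bounded by $C\ell^{-r}$. The same holds for $\tau$. By the chain rule, derivatives of $\varepsilon$ of order $0\le r\le\lceil\beta\rceil$ are bounded by $C\delta_n\ell^{-r}$.

For $r=\lceil\beta\rceil-1$, their increments are therefore at most
$$C\delta_n\ell^{-r}\min(1,|x-x'|/\ell)\le C\delta_n\ell^{-\beta}|x-x'|^{\beta-r}.$$
Since $\delta_n\ell^{-\beta}\asymp\delta_n/b_n\to0$, Assumption 2.3 holds for large $n$.

Next take $H$ proportional to $\zeta B_p(1-B_p)$, where $0\le\zeta\le1$ is a smooth cutoff with compact support in $(-1,1)$. Then $1/\mathcal I(0)\ge\int\zeta B_p(1-B_p)$, which can be made arbitrarily close to $D(B_p)$.

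Let $B_0^*$ and $B_1^*$ be the survival functions of the point mass at zero and of the uniform law on $\{-1,1\}$. This pair is an $L_1$ limit of admissible pairs. Indeed, shrink and mollify both laws, and then mix each with the same small multiple of a symmetric law whose smooth density is positive exactly on $(-1,1)$. The functional $D$ is $L_1$-continuous, and for the limiting pair
$$\bar D=p/2,\qquad D(B_p^*)=p(1-p/2).\tag{A.6}$$
So the left side of (A.5) is at least $(2-p)^\rho$. Letting $p\to0$ proves (ii).

*(iii)* This is the standard boundary construction [9]. Let $K:=\lceil n^{1/(\alpha+k)}\rceil$ and
$$g_\xi(x):=c_1K^{-\alpha}\sum_i\xi_i\phi(Kx-i),\qquad \xi_i\in\{0,1\},\quad i\in\{0,\dots,K-1\}^k .$$
For $r=0$ and $r=\lceil\alpha\rceil$, its coefficients satisfy $\sum|j|^{2r}\theta_j^2\le Cc_1^2K^{2r-2\alpha}$. By Hölder's inequality, $g_\xi\in\mathcal S(\alpha,Q)$ for small $c_1$. Let the error be constant in $x$ and uniform on a symmetric interval, short enough that $S\in\mathcal F$ and $d(S)\le\delta$.

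Couple samples through common design points and errors. Changing one $\xi_i$ alters a given status with probability at most $Cc_1K^{-\alpha-k}\le Cc_1/n$. For small $c_1$, neighboring sample laws are thus within $1/2$ in total variation. Assouad's lemma [16] bounds the risk below by a constant times the number of cubes times the squared norm of one bump. This is of order $K^{-2\alpha}\asymp a_n^2$. ∎

**Proof of Theorem 2.2.** Fix $p\in(0,4\delta)$. Use the tilt version with $s\equiv1/2$, $\ell=n^{-2}$ and $v_n:=(1-\eta)/(2n\mathcal I(0))$. Choose the admissible pair and $H$ as in part (ii) above.

By (A.3) and (A.6), $d(S)\le\delta$ if the pair is close enough to its limit and $\eta$ is small. By (A.4), $\bar{\mathcal I}_j\le1/v_n$ for large $n$. Also $1/(2\mathcal I(0))$ can be made to exceed any number below $(p/2)(1-p/2)$. Apply Lemma A.1, let $\eta\to0$, and finally let $p\uparrow4\delta$. ∎

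**Proof of Theorem 2.3.** In this proof set
$$r:=\frac{n^{\rho/2}}{\ln^3n},\qquad\Lambda:=\ln r,\qquad w:=\frac{(1-\eta)\sigma^2}{2\Lambda},\qquad v_n:=\frac{(1-\eta)w\Lambda^2}{n}.$$
For $t>0$ define
$$F(t):=\min(1,t^{-2})\min(1,(1+r-t)_+),\qquad h(t):=[\min(t-1,\ 1/t-1/r)]_+ .$$
The function $h$ is supported on $[1,r]$. It satisfies $h\le1/t$, $|h'|\le4/t^2$ almost everywhere, and $\int h=\Lambda+O(1)$.

Define $\mu(x)$ by $(1-w)\mu(x)+w\int F=m_0(x)$. Let $A_x$ be the survival function of the uniform law on $[\mu(x)-1/n,\mu(x)+1/n]$. For large $n$ this interval lies in $(0,1)$.

Take a smooth $\chi_n$ with $|\chi_n'|\le1$, $|\chi_n|\le2\epsilon_n\ln n$, and $\chi_n(u)=u$ for $|u|\le\epsilon_n\ln n$. Put
$$S(t|x):=(1-w)A_x(t)+wF(t)+b(x)h(t),\qquad b:=\chi_n(g)\Big/\!\int h .$$
We have $|b|\le C\epsilon_n\le Cn^{-\rho/2}\ln^{1/2}n$, so $r\|b\|_\infty=o(w)$. On $[1,r]$ it follows that $S$ is decreasing and that $S=(1+o(1))w/t^2$ uniformly. Hence $S$ is a continuous survival function. Its variance is at most
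$$\mathbb E\{(T-\mu(x))^2|X=x\}\le n^{-2}+w+\int_1^\infty2tS(t|x)dt=2w\Lambda+o(1)<\sigma^2 .$$
On the event of Lemma A.1(a), its mean is $m_0+g\le1$, so $S\in\mathcal U$.

At any design point $(x,z)$, the information of one status about $\theta_j$ is zero unless $z\in[1,r]$. For such $z$ it is at most
$$\frac{\varphi_j^2(x)h^2(z)}{(\int h)^2S(z|x)(1-S(z|x))}\le(1+o(1))\frac{\varphi_j^2(x)}{w\Lambda^2}.$$
Under a sequential design the scores of successive statuses are martingale differences, so their informations add. Since $\varphi_j^2+\varphi_{-j}^2=2$, we get $\bar{\mathcal I}_j+\bar{\mathcal I}_{-j}\le2/v_n$ for large $n$, uniformly over designs. Lemma A.1(b) applies, with the external randomization as the random element. Finally, $\Lambda\sim(\rho/2)\ln n$, and $\eta\to0$ gives (2.1). ∎

**Proof of Lemma 3.1.** (a) For independent copies $\varepsilon_l$ of the error, $M^{-1}\sum_l1_{m+\varepsilon_l}$ has pointwise mean $S$ and variance $S(1-S)/M$. The expected value of $V$ at this function is $(1+1/M)d$. Some realization does at least as well.

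(b) Let $T_x:=m(x)+\varepsilon(x)$ and $T_x':=m(x)+\varepsilon'(x)$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Put
$$w_x(u,u'):=\int_0^1\frac{dt}{f(x,tu+(1-t)u')}.$$
Integrating squared differences of indicators gives, for any $[0,1]$-valued function $u$,
$$2d=\int\mathbb E\{|T_x-T_x'|\,w_x(T_x,T_x')\}dx,\qquad V(1_u)=\int\mathbb E\{|T_x-u(x)|\,w_x(T_x,u(x))\}dx.\tag{A.7}$$
By Jensen's inequality, $\mathbb E\|\varepsilon\|_1\le\mathbb E\|\varepsilon-\varepsilon'\|_1\le Cd$.

Choose $r>0$ such that $f(x,z)/f(x,z')\le1+\eta/4$ whenever $|z-z'|\le2r$. Let $A:=\{\|\varepsilon'\|_\infty\le r\}$. The class $\mathcal H(\beta,L)$ is equicontinuous, so its members with supremum norm above $r$ have $L_1$ norm bounded away from zero. Markov's inequality gives $\mathbb P(A^c)\le C_\eta d$.

Since $\varepsilon'$ is centered,
$$h:=\mathbb E\{\varepsilon'|A\}=te,\qquad t:=\frac{\mathbb P(A^c)}{\mathbb P(A)},\qquad e:=-\mathbb E\{\varepsilon'|A^c\},$$
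with $e:=0$ if $\mathbb P(A^c)=0$. The Hölder ball is closed, convex and symmetric, so it contains $e$. For small $d$ the stated bound on $t$ holds after enlarging $C_\eta$.

We have $\|h\|_\infty\le r$ and $0\le m+h\le1$. On $A$, therefore,
$$w_x(T_x,T_x')\ge w_x(T_x,m(x)+h(x))/(1+\eta/4).$$
Restrict the first expectation in (A.7) to $A$, and apply Jensen's inequality conditionally on $\varepsilon$ and $A$. This gives
$$2d\ge\frac{\mathbb P(A)}{1+\eta/4}\,V(1_{m+h}),$$
which proves (b) for small $d$.

(c) For $b\in[0,1/2]$, (A.7) and Jensen's inequality give
$$V(b+(1-2b)1_m)=b^2+(1-2b)\mathbb E|T-m(X)|\le b^2+(1-2b)2d .$$
Here (A.7) needs only two independent draws from $S(\cdot|x)$ at each $x$. Take $b=2d\le1/2$. ∎

**Proof of Theorem 3.1.** *Step 1: learning the control function.* For $y\in\{0,1\}$ and $0\le a\le1/2$, the function $u\mapsto e^{-a(y-u)^2}$ is concave on $[0,1]$. Put
$$N_i:=\sum_G\pi(G)\exp\Big\{-\sum_{l\le i}\Gamma_l(G)/(2W)\Big\}.$$
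Concavity gives $e^{-\Gamma_i(G_i)/(2W)}\ge N_i/N_{i-1}$. Multiplying over $i\le n_1$, we get for every dictionary element $G$
$$\sum_{i\le n_1}\Gamma_i(G_i)\le\sum_{i\le n_1}\Gamma_i(G)+2W\ln(1/\pi(G)).$$
The function $G_i$ depends only on earlier observations, and $V$ is convex. Hence
$$\mathbb EV(\bar G)\le V(G)+2Wn_1^{-1}\ln(1/\pi(G)).\tag{A.8}$$

*Step 2: the dictionaries.* The logarithms of the covering numbers at radius $u\le1$ are at most $Cu^{-k/\alpha}$ for the Sobolev ellipsoid in $L_2$, and at most $Cu^{-k/\beta}$ for the Hölder ball in the supremum norm [2, 8]. Since $a_n^{-k/\alpha}=na_n$ and $b_n^{-k/\beta}=nb_n$,
$$\ln|\mathcal G_1|\le Cn(a_n+Mb_n),\qquad \ln|\mathcal G_2|+\ln|\mathcal G_3|\le Cna_n .$$
Also $|V(G)-V(G')|\le C\|G-G'\|_1$ and $\|1_u-1_{u'}\|_1\le\|u-u'\|_1$. So the three functions in Lemma 3.1 can be replaced by dictionary elements at respective costs $C(a_n+b_n)$, $Ca_n+CC_\eta d/\ln n$ and $Ca_n$.

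Write $V_*:=\mathbb EV(\bar G)+W/n_1$. By (A.8), for a suitable $K_\eta$ and all large $n$,
$$
\begin{aligned}
V_*&\le(1+\eta)d+K_\eta(a_n+b_n) &&\text{if } S\in\mathcal F,\\
V_*&\le2(1+\eta)d+K_\eta a_n &&\text{if } S\in\mathcal F,\ d\le d_\eta,\\
V_*&\le2d(1-2d)+K_\eta a_n &&\text{if } S\in\mathcal F_0,\ f\equiv1 .
\end{aligned}\tag{A.9}
$$

*Step 3: the data-driven filter.* Condition on the first part of the sample and write $V=V(\bar G)$. The losses $\Gamma_i$ in $\hat V$ are independent, lie in $[0,W]$ and have mean $V$. Let $\Gamma_0$ be one more copy. By exchangeability, with $0/0:=0$,
$$\mathbb E\frac{V}{\hat V}=n_1\mathbb E\frac{\Gamma_0}{W+\sum_i\Gamma_i}\le n_1\mathbb E\frac{\Gamma_0}{\Gamma_0+\sum_i\Gamma_i}\le1 .$$
Jensen's inequality then gives $\mathbb E\{V\hat V^{\rho-1}\}\le V^\rho$ and $\mathbb E\hat V^\rho\le(V+W/n_1)^\rho$.

Given the first two parts of the sample, the $\hat\theta_j$ are unbiased. Thus (3.2) applies with $v'=V/n_2$ and $v=\hat V/n_2\le2W/n_2$. Averaging and using Jensen's inequality once more, we obtain, uniformly in $S$,
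$$\mathbb E\|\hat m-m\|_2^2\le(1+o(1))P(V_*/n_2)^\rho .$$

If $d\ge K_\eta b_n$, use the first line of (A.9). Otherwise $d\le d_\eta$ for large $n$, and we use the second. Since $[(1+\eta)/(1-2\eta)]^\rho<1+6\eta$, (3.4) follows. The third line gives (3.5). ∎

**Proof of Theorem 3.2.** Since $m\le1$, we have $\mathbb E\{(T-1)_+^2|X=x\}\le\sigma^2$. Therefore
$$\int_0^{1+r}\frac{S(z|x)}{f^Z(z)}dz\le\frac4\gamma+\frac{\Lambda}{1-\gamma}\int_1^\infty(z-1)S(z|x)dz\le(1+o(1))\frac{\sigma^2\Lambda}2 .$$
So the variance condition of (3.2) holds with $v'\sim\sigma^2\Lambda/(2n)$.

The $\tilde\theta_j$ are unbiased for the coefficients of $g-b$, where
$$0\le b(x):=\mathbb E\{(T-1-r)_+|X=x\}\le\sigma^2/(4r).$$
Pinsker's filter is an $L_2$ contraction. Hence $b$ adds at most $O(n^{-\rho/2})$ to the square root of the bound (3.2), which is negligible relative to $(\Lambda/n)^{\rho/2}$. Finally, $\sigma^2\Lambda/2=\rho\sigma^2(\ln n)/4$. ∎
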